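# Limits on the specialization time of extensive-width networks under Gaussian gradient noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student trained on a two-layer teacher with $k\asymp d$ neurons learns a quadratic approximation long before it finds any individual neuron. Zhou, Barbier and Goldt estimate that online SGD specializes after about $k^r$ samples, where $r$ is the first nonzero Hermite degree of the activation above two. For ReLU this is $k^4$. We ask how far another architecture or optimizer can shorten this time. We allow any student with $P$ parameters, unlimited memory and unlimited computation, and we model the noise of each square-loss gradient as Gaussian. In this model, for ReLU-like teachers with Gaussian weights and $P=kd$, the optimal time is $k^3$ up to logarithms. Before then, all overlaps stay within logarithmic factors of chance, and no predictor beats the best quadratic approximation by a constant. For orthonormal teachers and general activations, specializing in $n$ steps requires $nP\ge k^{\lfloor r/2\rfloor+3}$ up to logarithms. This is tight for even $r$ and $P\le k^2$. The matching algorithm also works on actual samples, in one pass and with $O(d^2\log d)$ memory.

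## I. Introduction

Since the work of Saad and Solla [1], learning in committee machines has been described as a long plateau followed by *specialization*, when student neurons align with individual teacher neurons. Zhou, Barbier and Goldt [2] recently studied this transition for a width $k$ proportional to the input dimension $d$. On their plateau the student has fitted the linear and quadratic parts of the teacher, which determine the teacher weights only up to a rotation in neuron space. By heuristic arguments and simulations they obtain two timescales for resolving this rotation. Up to logarithms, these are

$$\tau_{\rm GF}\approx k^{1+r/2},\qquad \tau_{\rm spec}\approx k^{r}.$$

The first ignores gradient noise and uses a learning rate of order one. The second accounts for the noise, which forces the learning rate down. The *quadratic shielding* mechanism of [2] reduces $\tau_{\rm spec}$ by a constant factor only.

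For ReLU the two times are $k^3$ and $k^4$, while Bayes-optimal inference is predicted to specialize from order $k^2$ samples [3]. For a single teacher neuron, the exponent of online SGD [4] can be lowered by smoothing the loss [5]. This raises the question of how short the extensive-width plateau can be made if we keep the number of parameters and change everything else about the student.

### A. Contributions

We answer this question for ReLU-like Gaussian teachers, and for orthonormal teachers with any even $r$, in a Gaussian model of gradient noise (Section II). The optimal time is $\tau_{\rm GF}$, up to logarithms.

1. *A lower bound for Gaussian teachers.* For ReLU-like activations, no learner with $O(kd)$ parameters finds even one teacher neuron, or gets below the quadratic plateau, in $k^3/\mathrm{polylog}\,k$ steps (Theorem 1a).
2. *A tradeoff between samples and parameters.* For orthonormal teachers and general activations, the same conclusions hold whenever $nP\le k^{\lfloor r/2\rfloor+3}/\mathrm{polylog}\,k$ (Theorem 1b).
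3. *A matching algorithm.* For even $r$, all $k$ teacher directions can be recovered up to sign from $k^{1+r/2}\,\mathrm{polylog}\,k$ samples (Theorem 2). This holds both in the noise model and for actual samples.

The lower bounds are the main contribution. They use no computational conjecture and no closure assumption, but they do use the noise model.

### B. Further related work

*Statistical queries.* Oko et al. [6] prove that correlational statistical queries need inverse squared tolerance about $kd^{r/2}$ to learn sums of ridge functions that have no linear or quadratic mode. Their oracle is adversarial, and the conversion of tolerance to samples is heuristic. Such a bound does not transfer to random noise, where many individually uninformative answers can be combined. Joshi et al. [7] organize query lower bounds for single-index models by spherical harmonics, as we do in Lemma 2.

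*Noisy gradient descent.* Lower bounds for arbitrary architectures under Gaussian gradient noise are due to Abbe and Sandon [8] and Abbe and Boix-Adserà [9]. Their arguments apply until the gradients carry about one bit of information on the whole target. For the non-quadratic part of a ReLU teacher this occurs at $nP\approx k^4$, so at $P=kd$ they give only $n\gtrsim k^2$. Our argument continues until there is about one bit per neuron.

*Adaptive and memory-limited estimation.* Bounding the information gained while the overlap is still small is an established method for a single hidden spike [10, 11]. See [12] for adaptive measurements in tensor PCA, [13] for memory constraints, and [14] for plain SGD on multi-index models. Our problem cannot be reduced to one spike by revealing the other neurons, because the quadratic part would then reveal the last one.

*Tensor algorithms.* Our algorithm combines unfolding [15], partial traces [16], the noisy power method [17] and rounding by random contractions [18, 19]. Ding et al. [20] use a matrix-valued online iterate to recover a single spike. The point added here is that $O(\log k)$ matrix iterates suffice for all $k\asymp d$ neurons.

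## II. Teacher–student setup and gradient noise

### A. Extensive-width teachers

*Task and scaling.* Let $k,d\to\infty$ with $k/d\to\gamma\in(0,\infty)$. Inputs are $x\sim\mathsf N(0,I_d)$, and $\mathcal H$ is the corresponding $L^2$ space. The teacher is

$$f(x)=\frac1{\sqrt k}\sum_{i=1}^k\sigma(w_i\cdot x).$$

We write $W$ for the matrix with rows $w_i$, and $\hat w_i=w_i/\|w_i\|$. The teacher is *Gaussian* if the $w_i$ are independent $\mathsf N(0,I_d/d)$ vectors, which is the model of [2]. It is *orthonormal* if $k\le d$ and the $w_i$ form a uniformly random orthonormal frame.

*Activation.* The activation $\sigma$ is fixed, known and locally Lipschitz, with a polynomially bounded derivative. Its Hermite coefficients are $\mu_s=\mathbb E[\sigma(z)\mathrm{He}_s(z)]$ for $z\sim\mathsf N(0,1)$. After subtracting a known constant we may take $\mu_0=0$. We assume that the specialization exponent $r=\min\{s\ge3:\mu_s\ne0\}$ is finite.

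We call $\sigma$ *ReLU-like* if

$$r=4,\qquad \mu_2\ne0,\qquad \mu_4\ne-2\mu_2 .$$

Examples are ReLU and leaky ReLU ($\mu_4=-\mu_2$), GELU ($\mu_4=-5\mu_2/6$) and Softplus ($-\mu_2<\mu_4<0$).

Let $f_{<L}$ and $f_{\ge L}$ denote the projections of $f$ on Hermite degrees below $L$ and at least $L$. The best quadratic approximation of $f$ has loss $\|f_{\ge3}\|^2$.

### B. Learners

For a student $y_\theta$ with $P$ parameters, the square-loss gradient on a fresh sample is proportional to $(f-y_\theta)\nabla y_\theta$. We replace it by a Gaussian vector with

$$\text{mean }\ \langle f-y_\theta,\nabla y_\theta\rangle,\qquad \text{covariance }\ \Delta\,\mathbb E[\nabla y_\theta\nabla y_\theta^\top].\tag{1}$$

The constant $\Delta>0$ stands for the residual loss on the plateau, and may be arbitrarily small. The noise estimates in [2, App. E] factor out the squared residual in the same way.

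The vector (1) can be computed from noisy coordinates of $f$ in an orthonormal basis of the span of $\nabla y_\theta$. This motivates the following definition.

**Definition.** An *$(n,P)$-learner* runs for $n$ steps. At step $t$ it chooses at most $P$ orthonormal functions $g_{t,a}\in\mathcal H$, measurably in its past answers and an independent random seed. It receives

$$Y_t=\Pi_tf+\sqrt\Delta\,\xi_t,\qquad \Pi_tf=(\langle g_{t,a},f\rangle)_a,$$

where $\xi_t$ is a fresh standard Gaussian vector. At the end it outputs a list of polynomially many unit vectors and a predictor $\hat y\in\mathcal H$.

Under (1), this covers any depth, initialization, learning-rate schedule, preconditioner or averaging scheme. The architecture may change at every step, and all past gradients may be stored.

## III. Results: the length of the plateau

### A. The lower bound

**Theorem 1.** *Fix $\sigma,\gamma,\Delta$. There is a constant $C_0$ with the following property. Assume that either*

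*(a) the teacher is Gaussian, $\sigma$ is ReLU-like, and $n\max(P,k^2)\le k^5/(\log k)^{C_0}$; or*

*(b) the teacher is orthonormal and $nP\le k^{\lfloor r/2\rfloor+3}/(\log k)^{C_0}$.*

*Then for every $(n,P)$-learner, with probability $1-o(1)$, every output vector $\hat v$ and the predictor $\hat y$ satisfy*

$$\max_i|\hat v\cdot w_i|\le\frac{(\log k)^{C_0}}{\sqrt k},\qquad \|f-\hat y\|^2\ge\|f_{\ge3}\|^2-o(1).$$

The proof is in Appendices B and C. We outline it for ReLU.

*The information rate.* Spherical harmonics of degree at most two cannot detect a rotation in neuron space. The first useful harmonics have degree four and span about $k^4$ dimensions, of which one step measures $P$. A neuron carries a fraction $1/k$ of the signal. So a step yields about $P/k^5$ bits on a given neuron, unless the measured directions are already adapted to that neuron.

*Resampling one neuron.* To exclude such adaptation, we apply a random reflection in neuron space. It replaces one neuron by a fresh one and moves each of the others by about $k^{-1/2}$, preserving the linear and quadratic parts. As long as the learner has adapted to no neuron, the $k$ small moves cancel well enough that the likelihood changes only by a factor $e^{\mathrm{polylog}\,k}$. Each neuron is then nearly as hard to hit as a fresh one, so no neuron can be the first to be found.

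*Gaussian norms.* The norms of Gaussian neurons fluctuate, so a plain reflection changes the quadratic part detectably. For ReLU-like activations, a radial change of variables removes this effect to the required order.

### B. Specialization at the gradient-flow time

Call a teacher *regular* if $\|W\|_{\rm op}=O(1)$ and every entry of $WW^\top-I$ is at most $\log k/\sqrt k$ in absolute value. Orthonormal teachers are regular. So are Gaussian teachers, with probability $1-o(1)$, for every $\gamma$.

**Theorem 2.** *Let $r$ be even, let $\rho\in(0,1)$ be fixed, and let the teacher be regular. For some constant $C$, each of the following returns, with probability $1-o(1)$, unit vectors $\hat v_1,\dots,\hat v_k$ that satisfy $|\hat v_i\cdot\hat w_i|\ge1-\rho$ after relabeling.*

*(a) A one-pass algorithm using at most $k^{1+r/2}(\log k)^C$ samples $(x,f(x))$. It stores $O(d^2\log d)$ real numbers, uses $O(d^2)$ operations per sample, and ends with a polynomial-time rounding step.*

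*(b) For any $P\ge1$, an $(n,P)$-learner with $n\le k^{1+r/2}\lceil k^2/P\rceil(\log k)^C$.*

The algorithm trains a traceless symmetric matrix $A$. Define the traceless symmetric matrix $H_A(x)$ by

$$\langle H_A(x),B\rangle=\big\langle \mathrm{He}_r(x),\,A\otimes B\otimes I^{\otimes(r-4)/2}\big\rangle$$

for all traceless symmetric $B$, where $\mathrm{He}_r(x)$ is the Hermite tensor. Start from a standard Gaussian traceless symmetric $A_0$ and iterate on fresh batches of size $n_0$:

$$A_{t+1}=\frac{\sqrt k}{\mu_rn_0}\sum_{x\in\text{batch }t}f(x)H_{A_t}(x).\tag{2}$$

The iterate approaches a combination of the $\hat w_i\hat w_i^\top$ with Gaussian coefficients. Repeating this $O(\log k)$ times gives each neuron its own signature, from which it can be read off. The proof is in Appendix D.

**Corollary.** *For $(n,P)$-learners with $P=kd$, the number of steps needed to recover one teacher direction, or all of them, is up to polylogarithmic factors*

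- *$k^3$ for Gaussian teachers with a ReLU-like activation;*
- *$k^{1+r/2}$ for orthonormal teachers with even $r$.*

*In the second case the optimal product $nP$ is $k^{3+r/2}$, up to such factors, for every $P\le k^2$.*

## IV. Discussion

For a ReLU teacher, the estimate $k^4$ of [2] can be improved by a factor $k$ without adding parameters or reusing samples. Under the noise model (1), no further power of $k$ can be gained. The proof allows the learner to know the teacher up to a rotation in neuron space, so a better use of quadratic shielding would not change this.

Theorem 1 does not cover exact sample gradients, sample reuse, or gradients that are nonlinear in the label. Some idealization of the gradient is needed for a bound over all architectures and optimizers, since an exact gradient can reveal the sample itself [8].

## V. Concluding perspectives

For odd $r$ and $P=kd$, Theorem 1b gives $k^{(r+1)/2}$, and we do not have a matching algorithm. For tanh, in particular, it gives nothing beyond $k^2$. For Gaussian teachers with even $r\ge6$ we prove only the upper bound. In that case the norm fluctuations enter several observable matrices, and one change of variables does not remove them all.

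## Appendix A: Conventions and standard estimates

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $k^{-\omega(1)}$. We write $X\prec Y$ if $|X|\le(\log k)^CY$ w.o.p. All such statements are uniform in the learner and in any indices, so polynomially many of them hold simultaneously. The constants $C$ do not depend on $C_0$.

*Hermite expansion.* The map $\mathcal I_s(T)=\langle T,\mathrm{He}_s(x)\rangle/s!$ is a contraction from tensors with the Frobenius norm to $\mathcal H$. With $\delta(w)=\|w\|^2-1$,

$$\sigma(w\cdot x)=\sum_s\mu_s(\delta(w))\,\mathcal I_s(w^{\otimes s}),\qquad \mu_s(\delta)=\partial_a^s\,\mathbb E\,\sigma(a+\sqrt{1+\delta}\,z)\big|_{a=0}.$$

These coefficients are smooth in $\delta>-1$, and $\mu_s(0)=\mu_s$. The heat equation gives $\mu_s'(0)=\mu_{s+2}/2$.

*Tensor powers.* For $j\ge1$, the entrywise $j$th power of $WW^\top$ is a principal submatrix of $(WW^\top)^{\otimes j}$. Hence

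$$\Big\|\sum_ia_iw_i^{\otimes j}\Big\|_F\le\|W\|_{\rm op}^j\|a\|_2.\tag{A1}$$

*Hypercontractivity* [21]. Let $F$ be a polynomial of degree at most $D$ in a standard Gaussian vector or in a uniform point of a sphere. Then $\|F\|_{L^q}\le(q-1)^{D/2}\|F\|_{L^2}$ for $q\ge2$. Minkowski's inequality extends this to $F$ with values in a Hilbert space, and so

$$\mathbb P\big(\|F\|^2>x\,\mathbb E\|F\|^2\big)\le C\exp(-x^{1/D}/C).\tag{A2}$$

*Likelihood ratios.* Let $\mathsf L(Y\mid f)$ be the density of a fixed number of answers, given the seed. For two targets put $J=\sum_s\|\Pi_s(f-f')\|^2$. Under $f$, the log-likelihood ratio is $J/2\Delta+N$, where

$$N=\Delta^{-1/2}\sum_s\xi_s\cdot\Pi_s(f-f').$$

For every deterministic $\vartheta>0$, the variable $\exp(\vartheta N-\vartheta^2J/2\Delta)$ has mean one. Markov's inequality therefore gives, w.o.p. under $f$,

$$\log\frac{\mathsf L(Y\mid f)}{\mathsf L(Y\mid f')}\le\frac{(1+\vartheta)J}{2\Delta}+\frac{(\log k)^2}{\vartheta}.\tag{A3}$$

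## Appendix B: A hidden rotation in neuron space

Let $\mathcal G$ be the group of orthogonal $k\times k$ matrices that fix $\mathbf 1$. Let $Q=I-\mathbf 1\mathbf 1^\top/k$, and let $\mathbb S$ be the unit sphere of $\mathbf 1^\perp$. For $O\in\mathcal G$ put

$$p_i=O^\top Qe_i/\lambda\in\mathbb S,\qquad \lambda=\sqrt{1-1/k}.$$

The $i$th row of $O$ is then $\mathbf 1/k+\lambda p_i$. Moreover $\sum_ip_i=0$ and $\sum_ip_ip_i^\top=Q/\lambda^2$. Replacing $O$ by $RO$, with $R\in\mathcal G$, replaces $p_j$ by $\sum_lR_{jl}p_l$.

Fix an integer $D$ and define the set of test directions

$$\mathcal C=\{Qa/\|Qa\|:\ a\in\mathbb Z^k,\ 1\le\|a\|_1\le D\}.$$

It has polynomial size, and $\|c\|_1\le C$ for $c\in\mathcal C$. Given $c\in\mathcal C$, draw $u$ uniformly from $\mathbb S$, independently of everything else, and set

$$z=c-u,\qquad R=I-2zz^\top/\|z\|^2 .$$

Then $R\in\mathcal G$, $R=R^\top=R^{-1}$ and $Rc=u$.

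### 1. Cancellation under a random reflection

**Lemma 1.** *Fix $m$. Let $A$ be an $m$-linear map on $\mathbb R^k$ with values in a Hilbert space, independent of $u$, such that $\|A[e_{i_1},\dots,e_{i_m}]\|\le M$ for all indices. For every fixed $\mathcal J\subseteq[k]$,*

$$\Big\|\sum_{j\in\mathcal J}\big(A[Re_j,\dots,Re_j]-A[e_j,\dots,e_j]\big)\Big\|\prec M.$$

*Proof.* For a multi-index $I$ write $z_I=\prod_az_{I_a}$. We first show that, for fixed $q$,

$$\sum_{I\in[k]^q}|\mathbb E z_I|\le C.\tag{B1}$$

The odd moments of $u$ vanish. For even $j$, the tensor $\mathbb Eu^{\otimes j}$ is a sum over pairings of products of $j/2$ copies of $Q$, divided by $(k-1)(k+1)\cdots(k+j-3)$. The absolute values of the entries of $Q$ sum to at most $2k$, so $\mathbb Eu^{\otimes j}$ has bounded entrywise $\ell_1$ norm. Expanding $(c-u)^{\otimes q}$ and using $\|c\|_1\le C$ gives (B1).

Now insert $Re_j=e_j-2z_jz/\|z\|^2$ into each slot. The sum in the lemma splits into $2^m-1$ pieces, indexed by the nonempty set of slots that contain $z$. A piece with $s\ge1$ such slots equals $(-2/\|z\|^2)^s$ times

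$$F=\sum_{j\in\mathcal J}\sum_{l_1,\dots,l_s}z_j^s\,z_{l_1}\cdots z_{l_s}A_{j;l_1,\dots,l_s},$$

where each $A_{j;l_1,\dots,l_s}$ is an entry of $A$. Since $s\ge1$, distinct terms correspond to distinct multi-indices $(j,\dots,j,l_1,\dots,l_s)\in[k]^{2s}$. Hence (B1) with $q=4s$ gives $\mathbb E\|F\|^2\le CM^2$. The lemma follows from (A2), since $\|z\|\ge1$ w.o.p. ∎

### 2. No neuron is found first

For a polynomial $\Psi:\mathbb S\to\mathcal H$, let $\Psi^{(\ell)}$ be its spherical harmonic component of degree $\ell$, and put $\Psi^+=\sum_{\ell\ge3}\Psi^{(\ell)}$. Below, $\mathbb E_p$ is the uniform average over $\mathbb S$, and $\Pi$ ranges over the coordinate maps of at most $P$ orthonormal functions.

**Proposition 1.** *Let $n$ be polynomially bounded. Let $\Xi$ be side information, which the learner may use. Given $\Xi$, let $O\in\mathcal G$ have density $\pi$ with respect to Haar measure, and let the target be*

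$$f_O=f_\Xi+\frac1{\sqrt k}\sum_i\Psi(p_i)+\mathcal E(O).$$

*Here $\Psi$ has degree at most $D$, and $f_\Xi$ and the maps $\Psi,\mathcal E$ are determined by $\Xi$. Suppose that for each $c\in\mathcal C$, w.o.p.,*

$$\log\frac{\pi(O)}{\pi(RO)}\le(\log k)^{C_1},\tag{H1}$$

$$n\|\mathcal E(RO)-\mathcal E(O)\|^2\le(\log k)^{C_1}.\tag{H2}$$

*There is a constant $C_2=C_2(D,C_1)$ such that, if also w.o.p.*

$$n\sup_\Pi\mathbb E_p\|\Pi\Psi^+(p)\|^2\le k(\log k)^{-C_2},\tag{H3}$$

*then every unit vector $b\in\mathbb R^k$ computed by the learner satisfies $\max_i|b\cdot p_i|\prec k^{-1/2}$.*

*Proof.* Fix the seed, and discard the values of $\Xi$ that violate (H3). For $\ell\le2$, the sum $\sum_i\Psi^{(\ell)}(p_i)$ does not depend on $O$. For $q\in\mathbb S$ define

$$Z_t(q)=\frac1k\sum_{s\le t}\sum_{\ell=3}^D\|\Pi_s\Psi^{(\ell)}(q)\|^2 .$$

This function is determined by $\Xi$ and $Y_{<t}=(Y_1,\dots,Y_{t-1})$. Let $\tau$ be the first $t\le n$ at which $Z_t(O^\top c)>1$ for some $c\in\mathcal C$, and let $\tau=n+1$ if there is none.

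*Step 1: the likelihood is stable before $\tau$.* Fix $t\le n+1$ and $c\in\mathcal C$. Write $\Psi^{(\ell)}(q)=\mathsf T_\ell[q,\dots,q]$ with $\mathsf T_\ell$ symmetric and $\ell$-linear. By polarization,

$$\mathsf T_\ell[p_{i_1},\dots,p_{i_\ell}]=\frac1{2^\ell\ell!}\sum_{\epsilon\in\{\pm1\}^\ell}\epsilon_1\cdots\epsilon_\ell\,\mathsf T_\ell[q_\epsilon,\dots,q_\epsilon],\qquad q_\epsilon=\sum_a\epsilon_ap_{i_a}.$$

Each $q_\epsilon$ is a multiple, of size at most $\ell$, of $O^\top c'$ for some $c'\in\mathcal C$. On the event $\{\tau\ge t\}$, all entries of the array

$$k^{-1/2}\big(\Pi_s\mathsf T_\ell[p_{i_1},\dots,p_{i_\ell}]\big)_{s<t}$$

therefore have norm at most $C$. The array is independent of $u$. Lemma 1 and (H2) give, on this event,

$$\sum_{s<t}\|\Pi_s(f_O-f_{RO})\|^2\prec1.$$

Apply (A3) with $\vartheta=1$, conditionally on $(\Xi,O,u)$, and use (H1). Outside an event of probability $k^{-\omega(1)}$, the event $\{\tau\ge t\}$ then implies

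$$\pi(O)\,\mathsf L(Y_{<t}\mid f_O)\le e^{K}\,\pi(RO)\,\mathsf L(Y_{<t}\mid f_{RO}).\tag{B2}$$

Here $K\ge(\log k)^2$ is a power of $\log k$ whose exponent depends only on $D$ and $C_1$.

*Step 2: the exceptional sets are small.* Define

$$\mathcal B_t=\{q:Z_t(q)>1\}\quad(t\le n),\qquad \mathcal B_{n+1}=\{q:|b\cdot q|>K/\sqrt k\}.$$

Each $\mathcal B_t$ is determined by $\Xi$ and $Y_{<t}$. By (H3) and the orthogonality of harmonics, $\mathbb E_pZ_t(p)\le(\log k)^{-C_2}$ for every sequence of answers. For $C_2$ large, (A2) shows that $\mathcal B_t$ has uniform measure at most $e^{-2K}$ when $t\le n$. The spherical cap bound gives the same for $\mathcal B_{n+1}$.

*Step 3: change of variables.* By (B2), the probability of $\{\tau=t,\ O^\top c\in\mathcal B_t\}$ is at most

$$k^{-\omega(1)}+e^K\,\mathbb E_\Xi\int\pi(RO)\,\mathsf L(Y_{<t}\mid f_{RO})\,\mathbb 1\{O^\top c\in\mathcal B_t\}\,dO\,du\,dY_{<t}.$$

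At fixed $u$, substitute $O'=RO$. This preserves Haar measure, and $O^\top c=O'^\top u$. Now $u$ appears only in the indicator, and $O'^\top u$ is uniform on $\mathbb S$. The integral is thus at most $e^{-2K}$.

A union bound over $t\le n$ and $c\in\mathcal C$ shows that $\tau=n+1$ w.o.p. Taking $t=n+1$ and $c=Qe_i/\lambda$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

In both cases $nP\le k^\alpha$, where $\alpha=\lfloor r/2\rfloor+3$. Put $L=4\alpha+8$. We will construct a surrogate target $\tilde f$ with $\|f_{<L}-\tilde f\|\prec k^{-L/2}$. We then show that every unit vector $\hat v$ computed by a learner run on $\tilde f$ satisfies

$$\max_i|\hat v\cdot w_i|\prec k^{-1/2}.\tag{C1}$$

Section 4 transfers this to $f$.

### 1. Counting dimensions

Let $V_*$ be a $k\times d$ matrix with $\|V_*\|_{\rm op}\le C$, and put

$$v(p)=V_*^\top(\mathbf 1/k+\lambda p),\qquad F_s(p)=\mathcal I_s(v(p)^{\otimes s}).$$

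The rows of $OV_*$ are $v_i=v(p_i)$. Since $\|V_*^\top\mathbf 1/k\|\le Ck^{-1/2}$, the conclusion of Proposition 1, applied to the direction of $V_*\hat v$, gives

$$\max_i|\hat v\cdot v_i|\prec k^{-1/2}.\tag{C2}$$

**Lemma 2.** *For fixed $s$ and $\ell$,*

$$\sup_\Pi\mathbb E_p\|\Pi F_s^{(\ell)}(p)\|^2\le C\min(P,k^\ell)\,k^{-\lceil(s+\ell)/2\rceil}.$$

*Proof.* Let $g\in\mathcal H$ have unit norm. Expanding $v(p)^{\otimes s}$ gives

$$\langle g,F_s(p)\rangle=\sum_{j\le s}\langle T_j,p^{\otimes j}\rangle,\qquad \|T_j\|_F^2\le Ck^{-(s-j)}.$$

By the Funk–Hecke and Rodrigues formulas, the kernel $(p\cdot p')^j$ acts on harmonics of degree $\ell$ with eigenvalue

$$\frac{\mathbb E[(1-t^2)^\ell\,\partial_t^\ell t^j]}{\prod_{a=0}^{\ell-1}(k-2+2a)},$$

where $t$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. This is $O(k^{-(j+\ell)/2})$, and it vanishes unless $j-\ell$ is even and nonnegative. It equals the squared norm of the map sending $T$ to the degree-$\ell$ part of $\langle T,p^{\otimes j}\rangle$.

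Each nonzero term therefore has second moment $O(k^{-(s-j)-(j+\ell)/2})$. The exponent is an integer, and it is at least $(s+\ell)/2$. Hence

$$\mathbb E_p\langle g,F_s^{(\ell)}(p)\rangle^2\le Ck^{-\lceil(s+\ell)/2\rceil}.$$

Sum this over the functions defining $\Pi$. Alternatively, sum it over an orthonormal basis of the span of the values of $F_s^{(\ell)}$, which has dimension at most $k^\ell$. ∎

### 2. Orthonormal teachers

Write $W=OV_*$, where $V_*$ is a uniform orthonormal frame and $O$ is an independent Haar element of $\mathcal G$. Take

$$\Xi=V_*,\qquad \tilde f=f_{<L},\qquad \Psi=\sum_{s<L}\mu_sF_s,\qquad \mathcal E=0,\qquad \pi=1.$$

Conditions (H1) and (H2) are trivial. Only terms with $s\ge r$ contribute to $\Psi^+$, so Lemma 2 gives

$$\mathbb E_p\|\Pi\Psi^+\|^2\le CPk^{-\lfloor r/2\rfloor-2}.$$

Thus (H3) holds for $C_0$ large, and (C2) is exactly (C1).

### 3. Gaussian teachers

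*Change of variables.* Put

$$\beta=-\frac{\mu_4}{2(2\mu_2+\mu_4)},\qquad \phi(v)=(1+\beta\delta(v))\,v .$$

Then $\delta(\phi(v))=(1+2\beta)\delta(v)+O(\delta(v)^2)$, and $1+2\beta=2\mu_2/(2\mu_2+\mu_4)\ne0$. So for a small constant $\delta_0$, the map $\phi$ is a diffeomorphism from the shell $|\delta|<\delta_0$ onto a shell around the unit sphere.

Let $v_1,\dots,v_k$ be independent points of the first shell, with $\phi(v_i)$ distributed as $\mathsf N(0,I/d)$ conditioned on the second. Let $V$ have rows $v_i$, and write $\delta_i=\delta(v_i)$. Draw an independent $\zeta\sim\mathsf N(0,k^{-3}I_d)$ and set

$$w_i=\phi(v_i)+\zeta .$$

This teacher is within $o(1)$ of the Gaussian teacher in total variation. Indeed, the conditioning removes an exponentially small event. The shift changes only the law of the mean row, multiplying its covariance by $1+d/k^2$, which costs $O(1/k)$ in relative entropy. It therefore suffices to prove the theorem for this teacher.

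Standard Gaussian bounds give $\|V\|_{\rm op}\le C$ w.o.p., $(VV^\top-I)_{ij}\prec k^{-1/2}$ and $\|\zeta\|\prec k^{-1}$.

The Jacobian of $\phi$ is $(1+\beta\delta)^{d-1}|1+2\beta+3\beta\delta|$. On the shell, the log-density of $v_i$ is thus $d\chi_1(\delta_i)+\chi_2(\delta_i)$ up to an additive constant, where $\chi_1,\chi_2$ are smooth and independent of $d$.

*Side information.* Draw an independent Haar element $O\in\mathcal G$, and put

$$V_*=O^\top V,\qquad m=\sum_iw_i,\qquad \Xi=(V_*,m).$$

Given $\Xi$, both $V=OV_*$ and $\zeta=(m-\sum_i\phi(v_i))/k$ are functions of $O$. Where all rows lie in the shell, the conditional density of $O$ satisfies

$$\log\pi(O)=\text{const}+\sum_i\big(d\chi_1(\delta_i)+\chi_2(\delta_i)\big)-\frac{k^3}2\|\zeta\|^2.\tag{C3}$$

*The surrogate.* Let $\tilde\mu_s(\delta)$ be the Taylor polynomial of degree $L$ of $\mu_s(\delta)$, with the constant term deleted when $s=1$. Put

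$$\Phi(w)=\sum_{s<L}\tilde\mu_s(\delta(w))\,\mathcal I_s(w^{\otimes s}),\qquad \tilde f=\frac{\mu_1\,m\cdot x}{\sqrt k}+\frac1{\sqrt k}\sum_i\Phi(w_i).$$

Since $\delta(w_i)\prec k^{-1/2}$, we have $\|f_{<L}-\tilde f\|\prec k^{-L/2}$. The surrogate has the form required in Proposition 1, with

$$\Psi(p)=\Phi(\phi(v(p))),\qquad \mathcal E(V,\zeta)=\frac1{\sqrt k}\sum_i\big[\Phi(\phi(v_i)+\zeta)-\Phi(\phi(v_i))\big].$$

In the following checks, a prime denotes the value at $RO$.

*Condition (H1).* We have $v_j'=V^\top Re_j$ and $\delta_j'=(Re_j)^\top(VV^\top-I)(Re_j)$. Apply Lemma 1 to tensor powers of $VV^\top-I$, and to the array $(VV^\top-I)_{ij}v_l$. This gives

$$\delta_j'\prec k^{-1/2},\qquad \sum_j\big((\delta_j')^a-\delta_j^a\big)\prec k^{-a/2}\quad(a=2,3),\qquad \Big\|\sum_j(\delta_j'v_j'-\delta_jv_j)\Big\|\prec k^{-1/2}.$$

In particular, the new rows lie in the shell w.o.p. The sums $\sum_j\delta_j$ and $\sum_jv_j$ are unchanged by $R$.

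Expand $\chi_1$ to third order and $\chi_2$ to first order. The remainders contribute $\sum_jO(d\delta_j^4+\delta_j^2)\prec1$ to (C3), and likewise at $RO$. The linear terms do not change, and the quadratic and cubic terms change by $\prec1$.

Next,

$$\zeta'-\zeta=-\frac\beta k\sum_j(\delta_j'v_j'-\delta_jv_j),\qquad\text{so}\qquad \|\zeta'-\zeta\|\prec k^{-3/2}.$$

This difference is a function of $(V,u)$, so under the joint law it is independent of $\zeta$. Hence $\zeta\cdot(\zeta'-\zeta)\prec k^{-3}$, and the last term of (C3) also changes by $\prec1$. This proves (H1).

*Condition (H2).* First change $V$ to $V'$ at fixed $\zeta$. The expression $\Phi(\phi(v)+\zeta)-\Phi(\phi(v))$ is a sum of boundedly many terms. Each is homogeneous in $v$, is built from tensor and scalar products of $v$ and $\zeta$, and contains $\zeta$ at least once. Replacing its copies of $v$ by $v_{i_1},v_{i_2},\dots$ gives an array with entries of norm $O(\|\zeta\|)$. By Lemma 1,

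$$\|\mathcal E(V',\zeta)-\mathcal E(V,\zeta)\|\prec k^{-1/2}\|\zeta\|\prec k^{-3/2}.$$

Now move $\zeta$ to $\zeta'$ along a segment with unit direction $h$. The intermediate weights $\bar w_i$ form a matrix of bounded operator norm, and $\bar\delta_i=\delta(\bar w_i)\prec k^{-1/2}$. The derivative of $\mathcal E$ along the segment is

$$\frac1{\sqrt k}\sum_{s,i}\Big[2\,\partial_\delta\tilde\mu_s(\bar\delta_i)\,(\bar w_i\cdot h)\,\mathcal I_s(\bar w_i^{\otimes s})+s\,\tilde\mu_s(\bar\delta_i)\,\mathcal I_s(\bar w_i^{\otimes(s-1)}\otimes h)\Big].$$

By (A1), each sum over $i$ with an explicit factor $\bar w_i$ has norm $O(\sqrt k)$. The only other sum is $\sum_i\tilde\mu_1(\bar\delta_i)\,\mathcal I_1(h)$, whose norm is $\prec\sqrt k$ because $\tilde\mu_1(0)=0$. So the derivative is $\prec1$, and this change is also $\prec k^{-3/2}$. Since $n\le k^3$, (H2) follows.

*Condition (H3).* With $\delta=\delta(v(p))$, we have a finite expansion

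$$\Psi=\sum_{s,a}\kappa_{s,a}\,\delta^aF_s$$

with constant coefficients. Terms with $s+2a\le2$ have degree at most two in $p$, so they do not contribute to $\Psi^+$. Since $\mu_3=0$, we have $\kappa_{3,0}=\kappa_{1,1}=0$. The choice of $\beta$ gives

$$\kappa_{2,1}=2\beta\mu_2+(1+2\beta)\mu_4/2=0.$$

For uniform $p$, the function $\delta$ is bounded and $O(1)$-Lipschitz, with mean $\|V\|_F^2/k-1\prec k^{-1/2}$. Concentration on the sphere gives $\delta\prec k^{-1/2}$. Removing the harmonics of degree at most two commutes with $\Pi$ and does not increase second moments. The remaining terms are therefore bounded as follows.

- For $a=0$ and $s\ge4$, Lemma 2 gives $\mathbb E_p\|\Pi F_s^+\|^2\le CPk^{-4}$.
- For $a=1$ and $s\ge3$, Lemma 2 gives $\mathbb E_p\|\Pi F_s\|^2\le C(k^{-1}+Pk^{-3})$, where the two terms come from $\ell\le2$ and $\ell\ge3$. Hence $\mathbb E_p\|\Pi(\delta F_s)\|^2\prec k^{-2}+Pk^{-4}$.
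- For $a\ge2$, we have $\mathbb E_p\|\delta^aF_s\|^2\prec k^{-2}$.

Altogether $\sup_\Pi\mathbb E_p\|\Pi\Psi^+\|^2\prec\max(P,k^2)k^{-4}$, so (H3) holds for $C_0$ large. Finally, (C2) implies (C1), because $w_i=(1+\beta\delta_i)v_i+\zeta$.

### 4. High Hermite degrees and the loss

Let $h^j_w$ be the projection of $\sigma(w\cdot x)$ on Hermite degrees at least $j$. Choose $C_*$ so that $\|\sigma(w\cdot x)\|^2\le C_*/2$ whenever $1/2<\|w\|<2$.

**Lemma 3.** *Let $\Pi$ have rank at most $P$, and let $\omega\in(0,1)$. There is a list of at most $\omega^{-j}$ unit vectors, depending measurably on $\Pi$, with the following property. If $1/2<\|w\|<2$ and $\|\Pi h^j_w\|^2>C_*P\omega^j$, then $|\hat v\cdot\hat w|\ge\omega$ for some $\hat v$ in the list.*

*Proof.* The Hermite expansion and Cauchy–Schwarz give $|\langle h_w^j,h_{w'}^j\rangle|\le(C_*/2)|\hat w\cdot\hat w'|^j$. Take $N\ge1$ points that satisfy the two conditions and have pairwise $|\hat w\cdot\hat w'|<\omega$. The Gram matrix of their functions $h^j_w$ has norm at most $(C_*/2)(1+N\omega^j)$. Thus

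$$NC_*P\omega^j<\sum_w\|\Pi h_w^j\|^2\le\tfrac12PC_*(1+N\omega^j),$$

which gives $N<\omega^{-j}$. Choose a maximal such family greedily from a fixed countable dense set, and normalize it. The two conditions define an open set, so this list has the stated property. ∎

Run the learner on $\tilde f$, and apply Lemma 3 to each $\Pi_t$ with $j=L$ and $\omega=k^{-1/4}$. The lists contain polynomially many vectors in total, all computed from the answers. By (C1), w.o.p. none of them has overlap $\omega$ with any $\hat w_i$. Therefore, w.o.p.,

$$\sum_t\|\Pi_tf_{\ge L}\|^2\le nk\,C_*Pk^{-L/4}\le C_*/k,\qquad\text{and so}\qquad \sum_t\|\Pi_t(f-\tilde f)\|^2\le C/k .$$

By (A3) with $\vartheta=\sqrt k$, the log-likelihood ratio of $\tilde f$ to $f$ is at most $o(1)$, w.o.p. under $\tilde f$. The two joint laws of the teacher and the answers are thus within $o(1)$ in total variation. Now (C1) gives the overlap bound of Theorem 1, after enlarging $C_0$.

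The loss bound is immediate if $\hat y_{\ge3}=0$. Otherwise put $g=\hat y_{\ge3}/\|\hat y_{\ge3}\|$. Apply Lemma 3 to $\langle g,\cdot\rangle$ with $P=1$, $j=3$ and $\omega=k^{-2/5}$, and append the list to the learner's output. The overlap bound gives, with probability $1-o(1)$,

$$\langle g,f_{\ge3}\rangle^2\le kC_*\omega^3=C_*k^{-1/5}.$$

Since $\|f-\hat y\|^2\ge\|f_{\ge3}\|^2-\langle g,f_{\ge3}\rangle^2$, Theorem 1 is proved. ∎

## Appendix D: Proof of Theorem 2

Fix a regular teacher and put $U_i=\hat w_i\hat w_i^\top-I/d$. Regularity and (A1) give

$$\Big\|\sum_ia_iU_i\Big\|_F\le C\|a\|_2,\qquad \Big\|\sum_ia_iU_i\Big\|_{\rm op}\le C\|a\|_\infty.\tag{D1}$$

By the Hermite expansion, iteration (2) reads $A_{t+1}=\mathcal TA_t+N_t$, where $N_t$ is conditionally centered and

$$\mathcal TA=\sum_i\kappa_i\langle U_i,A\rangle U_i,\qquad \kappa_i=\frac{\mu_r(\delta(w_i))\|w_i\|^r}{\mu_r}=1+O\Big(\frac{\log k}{\sqrt k}\Big).$$

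Set $\epsilon=(\log k)^{-2}$ and $T=\lceil\log d/\log\log k\rceil$.

### 1. The noise in one batch

We claim that $n_0=\lceil k^{1+r/2}(\log k)^{C}\rceil$ suffices for the following. Given $A_t$, and for any fixed traceless symmetric $B$, w.o.p.

$$|\langle N_t,B\rangle|\le\frac{\epsilon\|A_t\|_F\|B\|_F}{d},\qquad \|N_t\|_{\rm op}\le\frac{\epsilon\|A_t\|_F}{\sqrt d}.\tag{D2}$$

By linearity, take $\|A_t\|_F=\|B\|_F=1$. The polynomial $\langle H_{A_t}(x),B\rangle$ has degree $r$ and second moment at most $\nu^2=r!\,d^{(r-4)/2}$.

For the labels, $\mu_0=0$ gives $|\mathbb Ef|\le C\log k$. Also $\|\nabla f\|^2\le Ck^{-1}\sum_i\sigma'(w_i\cdot x)^2$. The Gaussian inequality $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ [23] then yields $\|f\|_{L^q}\le(Cq)^C\log k$ for $q\ge2$.

By hypercontractivity and Hölder's inequality, $X=f(x)H_{A_t}(x)$ satisfies

$$\|\langle X,B\rangle\|_{L^q}\le(Cq)^C\nu\log k .$$

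Summing over coordinates gives $\|\mathbb EX^2\|_{\rm op}\le Cd\nu^2(\log k)^2$ and $\big\|\,\|X\|_F\big\|_{L^q}\le(Cq)^Cd\nu\log k$.

Truncate $\langle X,B\rangle$ and $X$ at polylogarithmic multiples of $\nu$ and $d\nu$. This changes their means by $k^{-\omega(1)}$ and leaves the batch unchanged w.o.p. The Bernstein inequality [22] shows that the mean of $n_0$ independent copies of a symmetric matrix, with norm at most $M$ and second moment of norm at most $v$, deviates by $\prec\sqrt{v/n_0}+M/n_0$. Multiplying by $\sqrt k/|\mu_r|$, we obtain

$$\langle N_t,B\rangle\prec\nu\sqrt{k/n_0},\qquad \|N_t\|_{\rm op}\prec\nu\sqrt{kd/n_0}.$$

Since $k\nu^2\le Ck^{1+r/2}/d^2$, this proves (D2).

For part (b), the learner measures an orthonormal basis of the span of the entries of $H_{A_t}$, and averages $n_0$ repetitions. This takes at most $n_0\lceil d^2/P\rceil$ steps. It returns $\mathbb E[fH_{A_t}]+\sqrt{\Delta/n_0}\,G$, where $G$ is a centered Gaussian matrix with the covariance of $H_{A_t}(x)$. We have $\langle G,B\rangle\prec\nu$ and, by [22], $\|G\|_{\rm op}\prec\|\mathbb EG^2\|_{\rm op}^{1/2}\le\nu\sqrt d$. So (D2) holds here too.

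### 2. Convergence of one run

By (D1), $\|\mathcal T\|\le C$. For $j\ne i$ we have $|\langle U_i,U_j\rangle|\le C(\log k)^2/k$, so (D1) also gives $\|\mathcal TU_i-U_i\|_F\le C(\log k)^2/\sqrt k$. Since $T=o(\log k)$, telescoping gives

$$\|\mathcal T^tU_i-U_i\|_F\le k^{-1/4}\qquad(t\le T).$$

Put $g_i=\langle U_i,A_0\rangle$. W.o.p., $|g_i|\le\log k$ and $\|A_0\|_F\le d$. Unroll the iteration, and apply (D2) to $N_s$ with $B=\mathcal T^{t-1-s}U_i$. W.o.p., for all $i$ and $t\le T$,

$$|\langle U_i,A_t\rangle-g_i|\le k^{-1/4}\log k+\frac{2\epsilon}d\sum_{s<t}\|A_s\|_F.\tag{D3}$$

We show by induction that $\|A_t\|_F\le\epsilon^td+C'\sqrt k\log k$. If this holds up to time $t$, the right side of (D3) is at most $5\epsilon$ for large $k$. Then (D1) gives $\|\mathcal TA_t\|_F\le C\sqrt k\log k$, and (D2) gives $\|N_t\|_F\le\epsilon\|A_t\|_F$. The bound follows at time $t+1$ with $C'=2C$.

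Since $\epsilon^{T-1}d\le1$, (D2) now gives $\|N_{T-1}\|_{\rm op}\le C\epsilon\log k$. Together with (D1) and (D3), this shows that

$$\Big\|A_T-\sum_ig_iU_i\Big\|_{\rm op}=o(1).\tag{D4}$$

### 3. Reading off the neurons

Fix a small constant $\theta>0$. Perform $M=\lceil C\theta^{-2}\log k\rceil$ independent runs, with outputs $A^{(l)}$ and coefficients $g_i^{(l)}$. The signature of neuron $i$ is $\mathbf g_i=(g_i^{(l)})_{l\le M}/\sqrt M$.

Within one run, the $g_i$ are jointly Gaussian with covariances $I_{ij}+o(1)$. By Bernstein's inequality, with probability $1-o(1)$,

$$|\mathbf g_i\cdot\mathbf g_j-I_{ij}|\le\theta\quad\text{for all }i,j.$$

For a unit vector $s\in\mathbb R^M$, put $A(s)=M^{-1/2}\sum_ls_lA^{(l)}$ and $h_j=s\cdot\mathbf g_j$. By (D4), $A(s)=\sum_jh_jU_j+o(1)$ in operator norm, uniformly in $s$.

*Every neuron appears.* If $s$ is within $\theta$ of $\mathbf g_i/\|\mathbf g_i\|$, then $|h_j-I_{ij}|\le C\theta$ for all $j$. By (D1), $\|A(s)-\hat w_i\hat w_i^\top\|_{\rm op}\le C\theta$. So the top eigenvalue of $A(s)$ exceeds $1-\sqrt\theta$, and its eigenvector is within $C\theta$ of $\pm\hat w_i$.

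*Nothing else appears.* For any $s$, let $\mathcal J$ index the $\lfloor\theta^{-1/2}\rfloor$ largest values of $|h_j|$. Gershgorin's theorem gives $\sum_{j\in\mathcal J}h_j^2\le1+\sqrt\theta$, so $|h_j|\le C\theta^{1/4}$ outside $\mathcal J$. It also gives $\sum_{j\in\mathcal J}(v\cdot\hat w_j)^2\le1+o(1)$ for every unit vector $v$. By (D1) and Cauchy–Schwarz,

$$v^\top A(s)v\le\sum_{j\in\mathcal J}h_j(v\cdot\hat w_j)^2+C\theta^{1/4}\le\max_j|v\cdot\hat w_j|+C'\theta^{1/4}.$$

An eigenvector with eigenvalue above $1-\sqrt\theta$ therefore has overlap at least $1-C\theta^{1/4}$, in absolute value, with some teacher direction.

*The rounding step.* Enumerate a $\theta$-net of values of $s$ by normalizing the nonzero points of $(\theta/\sqrt M)\mathbb Z^M$ in the ball of radius two. There are $(C/\theta)^M=k^{O(1)}$ such points, and the enumeration needs $O(M)$ memory. Keep the top eigenvector of $A(s)$ if its eigenvalue exceeds $1-\sqrt\theta$ and its absolute overlap with every vector already kept is below $1/2$. The teacher directions are pairwise nearly orthogonal, so this keeps exactly one vector per neuron. For small $\theta$, each has absolute overlap at least $1-\rho$ with its neuron.

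*Resources.* The algorithm uses $MT$ batches and stores $O(Md^2+kd)$ numbers. By Wick's formula, $H_A(x)$ is a linear combination of $A$, $Axx^\top+xx^\top A$, $(x^\top Ax)xx^\top$ and $(x^\top Ax)I$, with coefficients polynomial in $\|x\|^2$ and $d$. Each sample therefore costs $O(d^2)$ operations. ∎
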